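\documentclass[10pt]{article}
\usepackage{times,amsmath}

\newcommand{\bq}{{\mathbf q}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle_\beta}

\title{Entropy from Coincidences without a Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of Nemenman's result that the NSB entropy
  estimator has a limit for infinite alphabets, with a closed form when
  coincidences are rare. One differentiation shows that the posterior
  number of pseudocounts lies between two inverse gamma variables. The
  closed forms for the estimate and its variance then follow together,
  with explicit errors.
\end{abstract}

\section{Introduction}

When a discrete variable has many more possible outcomes, $K$, than we
have samples, $N$, its distribution cannot be learned, and the entropy
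of the observed frequencies may fall far below the true entropy. Still,
repeated outcomes carry information. Ma \cite{ma} used such
coincidences to estimate entropies of uniform distributions. For
nonuniform ones, Nemenman, Shafee, and Bialek (NSB) \cite{nsb} proposed
a Bayesian estimator built on a mixture of Dirichlet priors.

The NSB estimator depends on $K$, which is often unknown. Nemenman
\cite{n02} (see also Ref.~\cite{n11}) found that a single coincidence
allows one to let $K\to\infty$, and he obtained the limit in closed
form. His derivation, the only one we know, first locates a saddle
point as a double power series. It then expands the entropy moments and
the evidence in the region of the saddle, and extends the range of
integration to arrive at a gamma integral. The second moment
calculation is omitted, and the errors away from the saddle are not
bounded. Later work has studied the corresponding estimators with
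Dirichlet and Pitman--Yor process priors \cite{app,hrn}.

Here we replace this analysis by two bounds on the logarithmic
derivative of the posterior density. They show that the entropy is, up
to a small mean square error, a constant minus the logarithm of a gamma
variable. This variable is the probabilistic counterpart of the last
integral in Ref.~\cite{n02}. The comparison principle we use is the
classical likelihood ratio ordering \cite{ss}. Closely related
densities were studied by Zito, Rigon, and Dunson \cite{zrd}, whose
gamma limit corresponds to the opposite regime of few distinct
outcomes.

\section{Summary of the estimator and of the result}
\label{summary}

Let bin $i=1,\dots,K$ have probability $q_i$ and contain $n_i$ of the
$N$ samples, and let $S=-\sum_i q_i\ln q_i$. If $K_1$ bins are
occupied, there are $\Delta=N-K_1$ coincidences. We assume
$\Delta\ge1$ and put $\delta=\Delta/N$.

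Write $\av{\cdots}$ for posterior averages under the Dirichlet prior
$\propto\prod_i q_i^{\beta-1}$, and $\kappa=K\beta$ for its total
number of pseudocounts. With $\psi_m=(\ln\Gamma)^{(m+1)}$, the NSB
method mixes these priors uniformly in
$\xi=\psi_0(\kappa+1)-\psi_0(\beta+1)$, which increases with $\beta$
from $0$ to $\ln K$. The estimator is thus defined by
\begin{equation}
  \widehat{S^m}=\frac{I_m}{I_0}\,,\quad
  I_m=\int_0^{\ln K}\! d\xi\,\rho\,\av{S^m}\,,\quad
  \rho\propto\frac{\Gamma(\kappa)}{\Gamma(N+\kappa)}
  \prod_{i}\frac{\Gamma(n_i+\beta)}{\Gamma(\beta)}\,,
  \label{def}
\end{equation}
and its variance is
$\widehat{(\delta S)^2}=\widehat{S^2}-\widehat S^{\,2}$.

\medskip\noindent{\bf Theorem.} {\em Fix the nonzero counts and let
$K\to\infty$. For $m=1,2$, the moments have finite limits, and
\begin{equation}
  \widehat{S^m}-\widehat{S^m}_\infty=
  \begin{cases}
    O(K^{-1})\,, & \Delta\ge2\,,\\
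    O(K^{-1}\ln^{m+1}K)\,, & \Delta=1\,.
  \end{cases}
  \label{rate}
\end{equation}
If, in addition, $\delta\le1/10$, then
\begin{align}
  \left|\widehat S_\infty-
    \left[C_\gamma-\ln2+2\ln N-\psi_0(\Delta)\right]\right|
  &\le20\,\eta\,,\label{mean}\\
  \left|\sqrt{\widehat{(\delta S)^2}_\infty}
    -\sqrt{\psi_1(\Delta)}\right|&\le20\,\eta\,,\label{sd}
\end{align}
where $C_\gamma=-\psi_0(1)$ is Euler's constant, and
$\eta=\delta+2\delta^2\ln(\Delta+1)$.}

\medskip For fixed $\Delta$ we have $\eta=O(1/N)$. Thus these are the
formulas of Ref.~\cite{n02} for the mean and the variance, valid to
zeroth order in $1/K$ and $1/N$, except that $\Delta$ may now also grow
with $N$. That paper quotes its errors without logarithms, but
Sec.~\ref{sharp} shows that they are needed. From here on, constants in
$O(\cdot)$ depend only on the nonzero counts, as they do in
Eq.~(\ref{rate}).

We use two elementary properties of the polygamma functions. For $z>0$,
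\begin{gather}
  \ln z\le\psi_0(z+1)\le\ln(z+1)\,,\label{psi0}\\
  z\psi_1(z+1)\ \mbox{increases to $1$},\qquad
  z\psi_1(z)\ \mbox{decreases to $1$}.\label{psi1}
\end{gather}
The first follows from convexity of $\ln\Gamma$. For the second, the
standard integral for $\psi_1$ \cite{as} expresses the two functions as
$\int_0^\infty du\,e^{-u}\phi(\pm u/z)$, where $\phi(t)=t/(e^t-1)$ is
decreasing. In particular, $1\le z\psi_1(z)\le\pi^2/6<2$ for $z\ge1$.

\section{Calculation of the moments at fixed $\beta$}
\label{moments}

The moments $\av{S^m}$ are due to Wolpert and Wolf \cite{ww}. For
completeness, we derive them in a compact form. A gamma variable $X$ of
shape $a$ has density $x^{a-1}e^{-x}/\Gamma(a)$, so that
$\E X^s=\Gamma(a+s)/\Gamma(a)$. Differentiation at $s=0$ gives
$\E\ln X=\psi_0(a)$ and $\Var\ln X=\psi_1(a)$. Differentiation at
$s=1,2$ gives, for a constant $c$ and $d=\psi_0(a+1)-c$,
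\begin{equation}
  \begin{split}
  \E[X(\ln X-c)]&=ad\,,\\
  \Var[X(\ln X-c)]&=a\left[d^2+2d+(a+1)\psi_1(a+1)\right].
  \end{split}
  \label{gamma}
\end{equation}

At fixed $\beta$, the posterior of $\bq$ is Dirichlet with parameters
$a_i=n_i+\beta$, whose sum is $A=N+\kappa$. Hence $q_i=X_i/T$, where
the $X_i$ are independent gamma variables of shapes $a_i$, and their
sum $T$ has shape $A$ and is independent of $\bq$ \cite{ferguson}. Then
\[
  \sum_i X_i(\ln X_i-c)=T\left(\ln T-c-\av S\right)
  -T\left(S-\av S\right).
\]
The last term has mean zero given $T$, so it is uncorrelated with the
preceding one, and its variance is $A(A+1)\Var_\beta S$. Choose
$c=\psi_0(\beta+1)$ and apply Eq.~(\ref{gamma}) to both sides. With
$d_i=\sum_{j=1}^{n_i}(\beta+j)^{-1}$ and $\bar d=\sum_i a_id_i/A$, we
get
\begin{align*}
  \av S&=\psi_0(A+1)-\psi_0(\beta+1)-\bar d\,,\\
  \Var_\beta S&=\frac1{A+1}\sum_i\frac{a_i}{A}
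  \left[d_i^2-\bar d^{\,2}+(a_i+1)\psi_1(a_i+1)\right]-\psi_1(A+1)\,.
\end{align*}

All empty bins give the same bracket, and their weights $a_i/A$ add up
to $1-(N+K_1\beta)/A$. Once they are collected into one term, both
formulas are functions of $A$ and $\beta$ alone. For $0\le\beta\le1$,
their partial derivatives in $\beta$ are bounded uniformly in $A\ge N$.
So, in this range, they differ by $O(\beta)$ from their values at
$\beta=0$, which we call $\mu$ and $v$:
\begin{equation}
  \mu=C_\gamma+\psi_0(A+1)-\frac BA\,,\qquad
  0\le v\le\frac{B^2}{A^2}+\frac2A\,.
  \label{muv}
\end{equation}
Here $B=\sum_in_iH_{n_i}$ with $H_n=\sum_{j=1}^n1/j$. The upper bound
on $v$ uses $\sum_in_iH_{n_i}^2\le B^2$, and the lower one holds since
$v$ is a limit of variances.

\section{The limit of infinite $K$}
\label{limit}

Writing the ratios of $\Gamma$--functions in Eq.~(\ref{def}) as
products, and dropping factors independent of $\kappa$, we may take
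\[
  \rho=L(\kappa)\prod_i\prod_{j=1}^{n_i-1}\Big(1+\frac\beta j\Big)\,,
  \qquad
  L(\kappa)=\kappa^{-\Delta}\prod_{j=1}^{N-1}
  \Big(1+\frac j\kappa\Big)^{-1}.
\]
The double product has $\Delta$ factors, and
$L\le(1+\kappa)^{-\Delta}$ because $\Delta\le N-1$. Thus
$\rho\,d\xi=WR\,d\kappa$, where
\begin{align}
  W&=\psi_1(\kappa+1)L(\kappa)\le2(1+\kappa)^{-\Delta-1}\,,\label{W}\\
  R&=\Big[1-\frac{\psi_1(\beta+1)}{K\psi_1(\kappa+1)}\Big]
  \prod_i\prod_{j=1}^{n_i-1}\Big(1+\frac\beta j\Big)\,.\label{R}
\end{align}
Put $s_0=1$, $s_1=\mu$, and $s_2=\mu^2+v$. By Eq.~(\ref{muv}),
$s_m=O(\ln^m(2+\kappa))$, so the integrals
$J_m=\int_0^\infty d\kappa\,Ws_m$ are finite. We compare them with
$I_m$.

The range $\kappa>K$ contributes $O(K^{-\Delta}\ln^mK)$ to both. For
$J_m$ this follows from Eq.~(\ref{W}). For $I_m$ it holds because there
$\rho\le(2/K)^\Delta$ and $0\le S\le\ln K$, while
$\ln K-\ln2\le\xi\le\ln K$. In the range $\kappa\le K$ we have
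$R=1+O((1+\kappa)/K)$ and $\av{S^m}=s_m+O(\beta\ln^m(2+\kappa))$.
Therefore
\[
  I_m-J_m=O\left(\frac{\ln^mK}{K^\Delta}+
  \frac1K\int_0^K d\kappa\,\frac{\ln^m(2+\kappa)}{(1+\kappa)^\Delta}
  \right).
\]
Since $J_0>0$, this proves Eq.~(\ref{rate}), with
$\widehat{S^m}_\infty=J_m/J_0$.

\section{Few coincidences}
\label{few}

Now let $\kappa$ be a random variable with density $W/J_0$, and let $S$
be any random variable whose mean and variance, given $\kappa$, are
$\mu$ and $v$. Then $\E S=\widehat S_\infty$ and
$\Var S=\widehat{(\delta S)^2}_\infty$. Assume $\delta\le1/10$ and put
$M=N^2/2$.

The main step is to differentiate Eq.~(\ref{W}):
\[
  \frac{W'}{W}=\frac{d\ln\psi_1(\kappa+1)}{d\kappa}-\frac\Delta\kappa
  +\sum_{j=1}^{N-1}\frac{j}{\kappa(\kappa+j)}\,.
\]
By Eq.~(\ref{psi1}), the first term lies between $-1/\kappa$ and
$-1/(\kappa+1)\le-1/\kappa+1/\kappa^2$. In the sum,
$\kappa\le\kappa+j\le A$, and the numerators add up to $M-N/2$. Using
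$1/\kappa=1/A+N/(\kappa A)$ for the lower bound, we get
\begin{align*}
  \frac{W'}W&\le-\frac{\Delta+1}\kappa+\frac M{\kappa^2}\,,\\
  \frac{W'}W&\ge-\frac{\Delta+1}A+\frac{M-(\Delta+3/2)N}{\kappa A}
  \ge-\frac{\Delta+1}A+\frac{(1-5\delta)M}{A^2}\,.
\end{align*}

If $G$ is a gamma variable of shape $\Delta$, then $b/G$ has density
proportional to $x^{-\Delta-1}e^{-b/x}$, with logarithmic derivative
$-(\Delta+1)/x+b/x^2$. So the first bound says that the density of
$\kappa$, divided by that of $M/G$, is nonincreasing. The second says
that the density of $A$ (zero below $N$), divided by that of
$(1-5\delta)M/G$, is nondecreasing.

When two probability densities have a monotone ratio, their difference
changes sign at most once. Hence their distribution functions are
ordered, and so are their quantiles. Realize $\kappa$ and $1/G$ as the
quantiles of their distributions at one common, uniformly distributed
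level. Then
\begin{equation}
  (1-5\delta)\,\frac MG\;\le\;A\;\le\;\frac MG+N\,.
  \label{squeeze}
\end{equation}

To pass from $A$ to the entropy, write
\begin{equation}
  S-\left(C_\gamma+\ln M-\ln G\right)
  =\ln\frac{AG}M+\left(S-C_\gamma-\ln A\right).
  \label{split}
\end{equation}
By Eq.~(\ref{squeeze}), the first term on the right lies between
$-10\delta$ and $2G/N$. As $\E G^2=\Delta(\Delta+1)\le2\Delta^2$, its
mean square is at most $108\,\delta^2$.

For the second term, Eqs.~(\ref{psi0},~\ref{muv}) give
$|\mu-C_\gamma-\ln A|\le B/A$, so its mean square is at most
$\E[2B^2/A^2+2/A]$. Here $1/A\le4G/N^2$ by Eq.~(\ref{squeeze}). Also,
$H_{n_i}\le1+\ln(\Delta+1)$, and the bins with $n_i\ge2$ hold at most
$2\Delta$ samples, so $B\le N+2\Delta\ln(\Delta+1)=N\eta/\delta$. The
mean square is therefore at most $64\eta^2+8\Delta/N^2\le72\,\eta^2$.

Since $\sqrt{108}+\sqrt{72}<20$, the difference in Eq.~(\ref{split})
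has root mean square at most $20\eta$. Thus the means of $S$ and of
$C_\gamma+\ln M-\ln G$ differ by at most $20\eta$, and so do their
standard deviations. The latter variable has mean
$C_\gamma-\ln2+2\ln N-\psi_0(\Delta)$ and variance $\psi_1(\Delta)$.
This gives Eqs.~(\ref{mean},~\ref{sd}) and completes the proof.

\section{Are the logarithms needed?}
\label{sharp}

This section is not part of the proof. It explains why the errors
cannot be stated simply as $O(\delta)$ and $O(1/K)$. Note first that
$\widehat S\le\ln K$, while $\widehat S_\infty$ grows as $2\ln N$ at
fixed $\Delta$. So the constants in Eq.~(\ref{rate}) must depend on the
data.

Next, let $\Delta=1$, and subtract
$0=\int d\kappa\,W(\mu-\widehat S_\infty)$ from
\[
  I_0(\widehat S-\widehat S_\infty)=
  \int d\kappa\,WR\,\big(\av S-\widehat S_\infty\big)\,.
\]
By the bounds of Sec.~\ref{limit}, restricting the difference to
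$1\le\kappa\le K$ and replacing $\av S$ by $\mu$ costs
$O(K^{-1}\ln K)$. In that range $W=\kappa^{-2}+O(\kappa^{-3})$ and
$\mu-\widehat S_\infty=\ln\kappa+O(1)$, and Eq.~(\ref{R}) gives
$R-1=(1-\pi^2/6)\beta+O(\beta^2+1/K)$. Integrating,
\[
  I_0(\widehat S-\widehat S_\infty)=
  \Big(1-\frac{\pi^2}6\Big)\frac{\ln^2K}{2K}
  +O\Big(\frac{\ln K}K\Big)\,.
\]
So, for one coincidence, Eq.~(\ref{rate}) gives the exact order of the
error in the mean.

Finally, let $\delta\le1/10$, with all coincidences in one bin. Then
$B-1\ge\Delta\ln(\Delta+1)$. By Eq.~(\ref{squeeze}) and the
Cauchy--Schwarz inequality,
\[
  \E\frac1A\ge\E\frac{G}{M+NG}\ge\frac{(\E G)^2}{\E[G(M+NG)]}
  \ge\frac\Delta{N^2}\,.
\]
Averaging $\mu\le C_\gamma+\ln A-(B-1)/A$ now gives
\[
  \widehat S_\infty\le C_\gamma+\ln M-\psi_0(\Delta)
  +2\delta-\delta^2\ln(\Delta+1)\,.
\]
Hence the second term of $\eta$ cannot be dropped from a bound that is
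uniform in $\Delta$.

\section{Conclusion}

The closed form of the NSB estimator follows from Eq.~(\ref{squeeze}):
with few coincidences, $N+\kappa$ is close to $N^2/(2G)$, where $G$ is
a gamma variable of shape $\Delta$. The terms $\psi_0(\Delta)$ and
$\psi_1(\Delta)$ are the mean and the variance of $\ln G$. The same
argument covers one coincidence and many, so the saddle point series of
Ref.~\cite{n02} is not needed, and we have not rederived it. Like the
original result, the theorem describes the NSB posterior. Whether that
posterior is near the true entropy still depends on the tail of the
sampled distribution \cite{n02,hrn}.

\end{document}
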